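# How Sparse Can the Geometric Mean of Laplacians Be Made?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The geometric mean Laplacian of a signed graph is in general dense. It is formed after adding a shift $\varepsilon I$ to the Laplacians of the positive and negative parts. We determine how sparse a spectral approximation of it can be. For $\varepsilon\le 1/64$ and $\delta\le1$, approximation within a factor $1+\delta$ takes $\Theta(1/(\varepsilon\delta)^2)$ nonzero entries per vertex, in the worst case over signed graphs of all sizes. The hard graphs are perfectly balanced, and their size is exponential in $1/\varepsilon$. We also show that, in the worst case, the arithmetic mean approximates the geometric mean as well as any signed Laplacian does, up to a constant. The upper bounds come from a random walk formula for means of Laplacians. For general matrices with three nonzeros per row and spectrum in $[\varepsilon,3]$, the worst-case cost of a factor 2 rises to $\exp(\Theta(\varepsilon^{-1/2}))$ entries per row.

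## 1 Introduction

A signed graph consists of a positive graph $G^+$ and a negative graph $G^-$ on the same $n$ vertices. Spectral methods cluster it by merging the two graphs into one matrix. The signed Laplacian of [16] merges them by a sum, which preserves sparsity. Mercado, Tudisco and Hein [17] proposed the geometric mean $L_{GM}$ of two shifted Laplacians, and showed that in expectation it recovers planted clusters in many more cases. Since $L_{GM}$ is dense, they compute its eigenvectors by a nested iteration that never forms it. The matrix-free approach is developed in [11], and other means are studied in [18].

Spectral sparsification [20] suggests an improvement: replace $L_{GM}$ by a sparse matrix with nearly the same quadratic form. Every graph Laplacian has a $(1+\delta)$-approximation with $O(n/\delta^2)$ nonzeros [3], and this order is optimal for graph sparsifiers [3, 21]. Dense functions of a single Laplacian, such as random walk polynomials, can also be sparsified, because they are again Laplacians [5]. None of these sparsity bounds depends on the condition number. We know of no corresponding upper or lower bound for a nonlinear mean of two Laplacians.

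We show that the sparsity attainable for $L_{GM}$ is governed by the shift $\varepsilon$, which [17] introduces only to make the Laplacians definite. Table 1 lists the bounds. The dependence on $\varepsilon$ is not special to the geometric mean. For every symmetric Kubo–Ando mean, any fixed factor that improves on the general guarantee of the arithmetic mean costs $\Theta(\varepsilon^{-2})$ nonzeros per vertex.

| Input | Factor | Quantity | Worst case |
|---|---|---|---|
| Signed graph | $1+\delta\le2$ | nonzeros$/n$ | $\Theta(\varepsilon^{-2}\delta^{-2})$ (Theorems 2, 3) |
| Signed graph | $K\ge2$ | variables per square in a sum of squares | $\Theta(1+K^{-2}\varepsilon^{-1})$ (Theorems 2, 4) |
| Two matrices with 3 nonzeros per row and spectrum in $[\varepsilon,3]$ | $2$ | nonzeros$/n$ | $\exp\Theta(\varepsilon^{-1/2})$ (Theorems 5, 6) |

*Table 1: Cost of approximating the geometric mean for small $\varepsilon$. The worst case is over all $n$, and the lower bounds use $n$ at least exponential in a power of $1/\varepsilon$. Corollary 2 treats small graphs.*

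Section 2 collects definitions. Section 3 proves the random walk formula and the upper bounds. Section 4 constructs the hard signed graphs, and Section 5 treats general sparse matrices. Section 6 describes what remains open.

## 2 Matrix means and spectral approximation

### 2.1 Means of positive definite matrices

For $A,B\succ0$ and $t\in[0,1]$ let $H_t(A,B)=((1-t)A^{-1}+tB^{-1})^{-1}$. Put $\Delta=A-B$ and $S_t=tA+(1-t)B$. Substituting $A=S_t+(1-t)\Delta$ and $B=S_t-t\Delta$ in $H_t=AS_t^{-1}B$ gives
$$H_t(A,B)=(1-t)A+tB-t(1-t)\,\Delta S_t^{-1}\Delta. \tag{1}$$
For $0<t<1$, the variational formula for parallel sums [1] reads
$$x^TH_t(A,B)x=\min_{a+b=x}\ \frac{a^TAa}{1-t}+\frac{b^TBb}{t}. \tag{2}$$

**Definition 1.** A *mean* is an operation $A\,\sigma B=\int H_t(A,B)\,d\mu(t)$, where $\mu$ is a probability measure on $[0,1]$ invariant under $t\mapsto1-t$. We write $\alpha_\sigma=\mu(\{0,1\})$.

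These are the symmetric means of Kubo and Ando [15]. The arithmetic mean has $\alpha_\sigma=1$. The harmonic mean has $\mu$ concentrated at $1/2$, and the geometric mean $A\#B$ has $d\mu=dt/(\pi\sqrt{t(1-t)})$.

Means are monotone and homogeneous, and they commute with direct sums and invertible congruences. By (1) and the symmetry of $\mu$,
$$\alpha_\sigma\,\tfrac12(A+B)\preceq A\,\sigma B\preceq\tfrac12(A+B). \tag{3}$$
For $E\succeq0$, formula (2) and the convexity of $x\mapsto x^TEx$ give
$$(A+E)\,\sigma\,(B+E)\succeq A\,\sigma B+E. \tag{4}$$

### 2.2 Approximating Laplacians on signed graphs

Let $W^+,W^-$ be symmetric nonnegative weight matrices with invertible degree matrices $D^\pm=\mathrm{diag}(d_\pm)$. The signed graph is *2-balanced* if its vertices split into two sets such that all positive edges lie inside the sets and all negative edges lie between them. Put
$$N_\pm=\pm(D^\pm)^{-1/2}W^\pm(D^\pm)^{-1/2},\qquad L_\pm=I-N_\pm .$$
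In the notation of [17], $L_+=L^+_{\rm sym}$ and $L_-=Q^-_{\rm sym}$. For a common shift $0<\varepsilon\le1$ define
$$L_\sigma=(L_++\varepsilon I)\,\sigma\,(L_-+\varepsilon I),\qquad L_{GM}=L_\#.$$

**Definition 2.** A symmetric matrix $M$ is a *$K$-approximation* of $Y\succeq0$ if $Y\preceq M\preceq KY$. Let $\mathrm{nnz}(M)$ be its number of nonzero entries. We denote by $s_\sigma(\varepsilon,K)$ the supremum, over all signed graphs, of the least value of $\mathrm{nnz}(M)/n$ among the $K$-approximations $M$ of $L_\sigma$.

The matrix $M$ is arbitrary. It need not be a Laplacian or be supported on the edges of the graph.

**Definition 3** ([4], factor width). A matrix has *width* at most $w$ if it is a sum of matrices $zz^T$ in which each $z$ has at most $w$ nonzero coordinates.

Signed Laplacians $D^++D^--W^++W^-$ have width at most 2. So do their symmetric normalizations, nonnegative diagonal matrices, and sums of these. The matrices of width at most $w$ form a closed convex cone, since it is a finite sum of closed subcones of the positive semidefinite cone.

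We use the following theorem of Batson, Spielman and Srivastava [3], in the form given in [6].

**(BSS)** *Let $Y=\sum_iz_iz_i^T\in\mathbb R^{n\times n}$ and $0<\delta<1$. Then $Y$ has a $(1+\delta)$-approximation $\sum_iy_iz_iz_i^T$ with $y_i\ge0$ and $O(n/\delta^2)$ nonzero terms.*

Implied constants are absolute unless stated otherwise.

## 3 A random walk formula for means of Laplacians

For $\tau>0$ let
$$R_\tau=(L_++\tau I)\,\sigma\,(L_-+\tau I)-\tau I .$$
Then $L_\sigma=R_\varepsilon+\varepsilon I$, and $R_\tau$ is nondecreasing in $\tau$ by (4).

We express $R_\tau$ as a second moment along a walk that switches at random between $G^+$ and $G^-$. The calculation follows the variance formula for antisymmetric functionals of reversible chains [7]. The two graphs have different degrees, so our walk need not be reversible. A multiplicative weight carried along the walk compensates for this.

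**Theorem 1.** *For every signed graph and every mean there are matrices $C_1,C_2,\dots$, independent of $\tau$, such that $C_m$ has width at most $m+1$ and*
$$R_\tau=\sum_{m\ge1}a_m(\tau)\,C_m,\qquad a_m(\tau)=\frac{\tau^2}{(1+\tau)^{m+1}}\qquad(\tau>0).$$

*Proof.* Fix $0<t<1$. For a sign $c\in\{+,-\}$ set
$$p_c(u,v)=\frac{W^c_{uv}}{d_c(u)},\qquad g_c(u,v)=c\sqrt{\frac{d_c(u)}{d_c(v)}}.$$
These satisfy
$$p_c(u,v)g_c(u,v)=(N_c)_{uv},\qquad p_c(u,v)g_c(u,v)^2=p_c(v,u). \tag{5}$$
Let $\pi_+=t$, $\pi_-=1-t$, $\xi_+=\sqrt{(1-t)/t}$ and $\xi_-=-\sqrt{t/(1-t)}$.

Start a walk at $v_0$. At step $j$, draw an independent sign $c_j$ from $\pi$, and then draw $v_j$ from $p_{c_j}(v_{j-1},\cdot)$. Put $\Gamma_0=1$ and $\Gamma_j=\Gamma_{j-1}g_{c_j}(v_{j-1},v_j)$. For $x\in\mathbb R^n$ define
$$Y_j=\xi_{c_j}\big(\Gamma_jx_{v_j}-\Gamma_{j-1}x_{v_{j-1}}\big).$$
The sum $Y_1+\dots+Y_m$ is a linear form in at most $m+1$ coordinates of $x$.

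Let $\mathbf E$ denote expectation summed over all starting vertices. The second identity in (5) shows, by induction on $j$, that
$$\mathbf E\,[\Gamma_j^2\varphi_{v_j}]=\sum_v\varphi_v\qquad(\varphi\in\mathbb R^n). \tag{6}$$
Write $\bar L=(1-t)L_++tL_-$, $\;N=tN_++(1-t)N_-$, $\;\Delta=L_+-L_-$, and
$$y=\sum_c\pi_c\xi_cL_cx=\sqrt{t(1-t)}\,\Delta x .$$
Conditioning on the first $j-1$ steps and using (5) and (6), we find
$$\mathbf E\,Y_j^2=\sum_c\pi_c\xi_c^2\sum_{u,v}p_c(u,v)\big(g_c(u,v)x_v-x_u\big)^2=2x^T\bar Lx,$$
$$\mathbf E\,[Y_j\Gamma_j\varphi_{v_j}]=\sum_c\pi_c\xi_c\big(x^T\varphi-x^TN_c\varphi\big)=y^T\varphi. \tag{7}$$

Given the first $j-1$ steps, $Y_j$ has mean $-\Gamma_{j-1}y_{v_{j-1}}$, and $\Gamma_j\varphi_{v_j}$ has mean $\Gamma_{j-1}(N\varphi)_{v_{j-1}}$. Hence, for $i<j$, the mean of $Y_j$ given the first $i$ steps is $-\Gamma_i(N^{j-i-1}y)_{v_i}$. By (7), $\mathbf E\,Y_iY_j=-y^TN^{j-i-1}y$. Therefore
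$$\tfrac12\mathbf E\,(Y_1+\dots+Y_m)^2=x^TC_{m,t}\,x,\qquad C_{m,t}=m\bar L-t(1-t)\sum_{k=0}^{m-2}(m-1-k)\,\Delta N^k\Delta .$$
So $C_{m,t}$ has width at most $m+1$. By continuity this also holds at $t=0$ and $t=1$.

The weights satisfy $\sum_m ma_m=1$ and $a_{m+k+1}=(1+\tau)^{-k-1}a_m$. Thus $\sum_{m\ge k+2}(m-1-k)a_m=(1+\tau)^{-k-1}$. Since $\|N\|\le1$, all series converge absolutely and uniformly in $t$, and
$$\sum_ma_mC_{m,t}=\bar L-t(1-t)\,\Delta\big((1+\tau)I-N\big)^{-1}\Delta .$$
By (1) the right side is $H_t(L_++\tau I,L_-+\tau I)-\tau I$. Take $C_m=\int C_{m,t}\,d\mu(t)$. ∎

### 3.1 Sparse approximations from short walks

Because $C_m$ does not depend on the shift, we can bound the contribution of long walks by comparing two shifts.

**Theorem 2.** *For every signed graph and $0<\varepsilon\le1$ the following hold.*

1. *For every mean and $0<\delta\le1$, $L_\sigma$ has a $(1+\delta)$-approximation with $O(n/(\varepsilon\delta)^2)$ nonzeros.*
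2. *For $K\ge2$, $L_{GM}$ has a $K$-approximation with width $O(w)$ and $O(nw^2)$ nonzeros, where $w=1+1/(K^2\varepsilon)$.*

*Proof.* Let $0<\tau\le1$ and $\ell=\lceil4/\tau\rceil$. We have
$$\frac{a_m(\tau)}{a_m(\tau/2)}=4\Big(1-\frac{\tau}{2(1+\tau)}\Big)^{m+1}\le4e^{-\tau m/4}.$$
Hence, for every integer $j\ge0$,
$$\sum_{m>j\ell}a_m(\tau)C_m\preceq4e^{-j}R_{\tau/2}\preceq4e^{-j}R_\tau. \tag{8}$$

Let $R^{(j)}$ be the part of the series with $j\ell<m\le(j+1)\ell$. Put $\delta_j=e^{j/2}\delta/30$, and let $J$ be the first index with $\delta_J\ge1$. For $j<J$, (BSS) and rescaling give a matrix $M_j$ with
$$(1-\delta_j)R^{(j)}\preceq M_j\preceq R^{(j)} .$$
It is a sum of $O(n/\delta_j^2)$ rank-one terms, each involving at most $(j+1)\ell+1$ coordinates. By (8),
$$0\preceq R_\tau-\sum_{j<J}M_j\preceq\Big(\sum_{j<J}4\delta_je^{-j}+4e^{-J}\Big)R_\tau\preceq\frac\delta2R_\tau .$$
Thus $M^{(\tau)}=(1-\delta/2)^{-1}\sum_{j<J}M_j$ is a $(1+\delta)$-approximation of $R_\tau$. Its width is at most $J\ell+1$, and
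$$\mathrm{nnz}(M^{(\tau)})=O\Big(\frac{n\ell^2}{\delta^2}\sum_{j\ge0}(j+1)^2e^{-j}\Big)=O\Big(\frac n{\tau^2\delta^2}\Big).$$
The matrix $M^{(\varepsilon)}+\varepsilon I$ proves part 1.

For part 2, write $A=L_++\varepsilon I$ and $B=L_-+\varepsilon I$. We claim that for $\tau\ge\varepsilon$,
$$L_{GM}\preceq R_\tau+\varepsilon I\preceq\sqrt{2\tau/\varepsilon}\;L_{GM}. \tag{9}$$
The map $\Phi(E)=(A+E)\#(B+E)-E$ is monotone on $E\succeq0$ by (4), and $R_\tau+\varepsilon I=\Phi((\tau-\varepsilon)I)$. This gives the first inequality.

For the second, note that $(\tau-\varepsilon)I\preceq E:=(\tau/\varepsilon-1)H_{1/2}(A,B)$. A congruence that diagonalizes $A$ and $B$ also diagonalizes $E$. Corresponding diagonal entries satisfy
$$(a+e)(b+e)=(2\tau/\varepsilon-1)\,ab+e^2 .$$
Hence $\Phi(E)\preceq\sqrt{2\tau/\varepsilon}\,A\#B$, which proves (9).

Now set $\tau=K^2\varepsilon/4\ge\varepsilon$. If $\tau\le1$, take $M^{(\tau)}+\varepsilon I$ with $\delta=\sqrt2-1$. It is a $K$-approximation by (9), and $J=O(1)$.

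If $\tau>1$, use $\varepsilon I\preceq A,B\preceq3I$. Simultaneous diagonalization gives
$$L_{GM}\preceq\tfrac12(A+B)\preceq\sqrt{3/\varepsilon}\;L_{GM}. \tag{10}$$
The middle matrix has width at most 2. Since $K>2/\sqrt\varepsilon$, it suffices to apply (BSS) to it with $\delta=1/10$. ∎

## 4 Lower bounds on balanced signed graphs

Our examples are built from two orthogonal projections $P_0,P_1$. Let $\Pi$ be the projection onto the intersection of their ranges. For $0<\eta\le\varepsilon$ put
$$F=\frac{(P_0+\eta I)\,\sigma\,(P_1+\eta I)}{1+\eta},\qquad\psi(\theta)=\int\min\Big\{1,\frac\theta{t(1-t)}\Big\}\,d\mu(t),$$
where the integrand is 1 at $t=0,1$. All statements about $F$ hold for every such $\eta$.

**Lemma 1.** *We have $F\Pi=\Pi$ and $\Pi\preceq F\preceq I$. If $x=a+b\ne0$, where $P_0a=P_1b=0$ and $\|a\|,\|b\|\le\rho$, then*
$$x^TFx\le\|x\|^2\,\psi\big(\varepsilon\rho^2/\|x\|^2\big).$$
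*Moreover, $\psi(\theta)\to\alpha_\sigma$ as $\theta\to0$. For the geometric mean, $\psi(\theta)\le4\sqrt\theta$, and so $x^TFx\le4\sqrt\varepsilon\,\rho\|x\|$.*

*Proof.* Both projections act as the identity on the range of $\Pi$. The first claims follow because means are monotone and respect direct sums.

The quadratic form of $H_t(P_0+\eta I,P_1+\eta I)$ at $x$ is at most $(1+\eta)\|x\|^2$. By (2) it is also at most $\eta\rho^2/(t(1-t))$. Integrating gives the bound on $x^TFx$. The limit of $\psi$ follows by dominated convergence.

For the geometric mean, substitute $t=\sin^2(\phi/2)$:
$$\psi(\theta)=\frac2\pi\int_0^{\pi/2}\min\Big\{1,\frac{4\theta}{\sin^2\phi}\Big\}d\phi\le\frac2\pi\int_0^\infty\min\Big\{1,\frac{\pi^2\theta}{\phi^2}\Big\}d\phi=4\sqrt\theta.\qquad∎$$

To obtain projections from graphs, let $X$ be a $d$-regular bipartite multigraph with $d\ge2$ and $m$ edges. Write $e^0,e^1$ for the ends of an edge $e$ on the two sides. For $c=0,1$, define a graph $G_c$ whose vertices are the edges of $X$, with distinct $e,f$ adjacent when $e^c=f^c$.

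Each $G_c$ is a disjoint union of $d$-cliques. Its normalized Laplacian is $\frac d{d-1}P_c$, where $P_c$ projects onto the vectors with sum zero on each clique. The kernel of $P_c$ consists of the vectors that depend only on $e^c$. The range of $\Pi$ consists of the vectors with sum zero around every vertex of $X$.

From the weight matrices $W_0,W_1$ of $G_0,G_1$ we form a 2-balanced signed graph $G^\pm(X)$ on $n=2m$ vertices:
$$W^+=\begin{pmatrix}W_0&0\\0&W_0\end{pmatrix},\qquad W^-=\begin{pmatrix}0&W_1\\W_1&0\end{pmatrix}. \tag{11}$$

**Lemma 2.** *Let $W_0,W_1$ be any two graphs on the same vertices, with normalized Laplacians $L_0,L_1$. Every $K$-approximation of $L_\sigma$ for the signed graph (11) yields a $K$-approximation of $(L_0+\varepsilon I)\,\sigma\,(L_1+\varepsilon I)$ with no more nonzeros and no larger width. For $G^\pm(X)$, the latter matrix is a positive multiple of $F$ with $\eta=\varepsilon(d-1)/d$.*

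*Proof.* The isometry $U=\frac1{\sqrt2}\binom{I}{-I}$ satisfies $L_+U=UL_0$ and $L_-U=UL_1$. Hence $U^TL_\sigma U=(L_0+\varepsilon I)\,\sigma\,(L_1+\varepsilon I)$. Each row of $U$ has one nonzero entry, so $M\mapsto U^TMU$ increases neither the number of nonzeros nor the width. The last claim follows from homogeneity. ∎

### 4.1 The number of nonzero entries

Let $X_{k,r}$ be the hypercube $\{0,1\}^k$, $k\ge2$, with each edge replaced by a bundle of $r$ parallel edges. It has $m=rk2^{k-1}$ edges. The *direction* of an edge is the coordinate it changes. We show that an approximation must put substantial weight between every two directions.

**Lemma 3.** *Let $M$ be a $K$-approximation of $F$ for $X_{k,r}$, and suppose that $\gamma=1-K\psi(\varepsilon k/8)>0$. Let $\Omega$ be the set of ordered pairs $(e,f)$ with different directions and $M_{ef}\ne0$. Then*
$$\sum_{(e,f)\in\Omega}|M_{ef}|\ge\frac{\gamma mk}4,\qquad|\Omega|\ge\frac{\gamma^2mk^2}{16K^2}.$$

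*Proof.* Fix directions $i\ne j$ and put $\chi(u)=(-1)^{u_i+u_j}$. Let $v_i$ equal $\chi(e^0)$ on the edges of direction $i$ and zero elsewhere. Define $v_j$ likewise. The vectors $x=v_i+v_j$ and $y=v_i-v_j$ both have squared norm $2m/k$.

Around each vertex of $X_{k,r}$, the entries of $y$ in directions $i$ and $j$ cancel. Thus $\Pi y=y$ and $y^TMy\ge2m/k$.

On the other hand, $x_e=\frac12\chi(e^0)-\frac12\chi(e^1)$ for every edge $e$. Lemma 1 applies with $\rho^2=m/4$ and gives $x^TMx\le(2m/k)K\psi(\varepsilon k/8)$. Subtracting,
$$-4\,v_i^TMv_j=y^TMy-x^TMx\ge2\gamma m/k .$$
So the entries of $M$ in the block of directions $(i,j)$ have total absolute value at least $\gamma m/(2k)$. Summing over the $k(k-1)\ge k^2/2$ blocks proves the first inequality. The second follows by Cauchy–Schwarz, since the Frobenius norm satisfies $\|M\|_F^2\le K^2m$. ∎

**Theorem 3.** *There is an absolute constant $c>0$ such that the following hold.*

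1. *Let $K\ge1$ and $\varepsilon\le c/K^2$. There is an unweighted 2-balanced signed graph with $n=2^{O(1/\varepsilon)}$ vertices, in which $G^+$ and $G^-$ are 3-regular, such that every $K$-approximation of $L_{GM}$ has at least $cn/(K^6\varepsilon^2)$ nonzeros.*
2. *Let $\varepsilon\le1/64$ and $0<\delta\le1$. There is an unweighted 2-balanced signed graph with $n\le2^{O(1/\varepsilon)}/\delta^2$ vertices such that every $(1+\delta)$-approximation of $L_{GM}$ has at least $cn/(\varepsilon\delta)^2$ nonzeros. Consequently, in this range,*
$$s_\#(\varepsilon,1+\delta)=\Theta\Big(\frac1{\varepsilon^2\delta^2}\Big).$$

*Proof.* For the geometric mean, Lemma 1 gives $\gamma\ge1-K\sqrt{2\varepsilon k}$. Thus $\gamma\ge1/2$ whenever $k\le1/(8K^2\varepsilon)$.

*Part 1.* There is a constant $\lambda_0\in(0,1]$ such that, for every even $k\ge4$, some 3-regular graph on $k$ vertices has normalized spectral gap at least $\lambda_0$ (see [13]). Put $K'=2K/\lambda_0$, and let $k$ be the largest even integer not exceeding $1/(8K'^2\varepsilon)$. If $c$ is small enough, then $k\ge4$.

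Start from $X_{k,1}$ and replace every clique of $G_0$ and $G_1$ by such an expander. The new normalized Laplacians satisfy
$$\lambda_0(P_i+\varepsilon I)\preceq L_i+\varepsilon I\preceq2(P_i+\varepsilon I),\qquad i=0,1.$$
Form the signed graph (11). By Lemma 2 and monotonicity, a $K$-approximation of $L_{GM}$ yields, after rescaling, a $K'$-approximation of $F$ with $\eta=\varepsilon$. By Lemma 3 it has at least $mk^2/(64K'^2)$ nonzeros, as required.

*Part 2.* Take $G^\pm(X_{k,r})$ with $k=\lfloor1/(32\varepsilon)\rfloor\ge2$ and $r=\lceil k/\delta^2\rceil$. By Lemma 2 it suffices to consider a $(1+\delta)$-approximation $M$ of $F$. Then $\gamma\ge1/2$. Also $0\preceq M-F\preceq\delta I$, so $\|M-F\|_F\le\delta\sqrt m$.

The difference of the indicators of two edges in one bundle lies in the range of $\Pi$, so $F$ fixes it. Hence the $r\times r$ block of $F$ between two distinct bundles is constant. That block has norm at most 1, so its entries are at most $1/r$ in absolute value. Lemma 3 now gives
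$$\frac{mk}8\le\sum_{\Omega}|F_{ef}|+\sum_\Omega|(M-F)_{ef}|\le\frac{|\Omega|}r+\delta\sqrt{m|\Omega|}.$$
One of the last two terms is at least $mk/16$. In either case $|\Omega|\ge mk^2/(256\delta^2)$, and $k\ge1/(64\varepsilon)$. The matching upper bound is Theorem 2. ∎

When $\alpha_\sigma>0$, (3) says that the arithmetic mean is a $1/\alpha_\sigma$-approximation of $L_\sigma$. This factor is exactly the threshold for sparsity independent of the shift. We set $1/0=\infty$.

**Corollary 1.** *Fix a mean $\sigma$ and $K>1$. As $\varepsilon\to0$, with constants depending on $\sigma$ and $K$,*
$$s_\sigma(\varepsilon,K)=\begin{cases}\Theta(\varepsilon^{-2})&\text{if }K<1/\alpha_\sigma,\\ \Theta(1)&\text{if }K>1/\alpha_\sigma.\end{cases}$$
*For the geometric and harmonic means, the first case holds for every $K>1$.*

*Proof.* If $K\alpha_\sigma<1$, choose $\theta>0$ with $K\psi(\theta)<1$. Lemmas 2 and 3, with $k=\lfloor8\theta/\varepsilon\rfloor$ and $r=1$, give the lower bound. Theorem 2 gives the upper bound.

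If $K\alpha_\sigma>1$, apply (BSS) to the arithmetic mean with $\delta=\min\{\frac12,K\alpha_\sigma-1\}$ and use (3). Every approximation is positive definite, so it has at least $n$ nonzeros. ∎

### 4.2 The width

The quadratic form of a signed Laplacian is a sum of penalties on pairs of vertices. For $L_{GM}$, Theorem 2 uses penalties on $O(1+1/(K^2\varepsilon))$ vertices each. We show that this is optimal in both parameters, even if arbitrarily many penalties are allowed. The example is the mod 2 homology cover of a graph of large girth. The cuts of these covers were used in [2, 19] to construct metric embeddings.

**Theorem 4.** *Let $K\ge1$ and $w=1/(300K^2\varepsilon)\ge1$. There is an unweighted 2-balanced signed graph, with $G^+$ and $G^-$ 2-regular, for which every $K$-approximation of $L_{GM}$ has width greater than $w$.*

*Proof.* Put $p=1/(2w)=150K^2\varepsilon\le1/2$, and choose $g\ge3$ with $(1-2p)^{g-1}\le p$. Let $X_0$ be a connected 3-regular graph of girth at least $g$ [10], and fix a vertex $o$.

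The vertices of $X$ are the vectors $z\in\mathbb F_2^{E(X_0)}$ whose mod 2 boundary is $\mathbf 1_o+\mathbf 1_v$ for some vertex $v=v(z)$, possibly $v=o$. For each of the three edges $i$ at $v(z)$, join $z$ to $z+\mathbf 1_i$ by an edge of *direction* $i$. Since $v(z+\mathbf 1_i)$ is the other end of $i$, this defines a 3-regular graph. It is bipartite by the parity of the Hamming weight. If it has $m$ edges, then it has $2m/3$ vertices, so $\mathrm{rank}\,\Pi\ge m/3$.

Let $S$ contain each edge of $X_0$ independently with probability $p$. Set
$$\chi(z)=(-1)^{\sum_{i\in S}z_i},\qquad x_e=\tfrac12\chi(e^0)-\tfrac12\chi(e^1).$$
Then $x_e=\chi(e^0)$ if the direction of $e$ is in $S$, and $x_e=0$ otherwise. We claim that
$$\mathbb E\,x_e^2=p,\qquad|\mathbb E\,x_ex_f|\le p^2\quad(e\ne f). \tag{12}$$
Only the case of two edges with the same direction $i=\{v,v'\}$ needs an argument. Each has exactly one end $z$ with $v(z)=v$. These two ends differ by a nonzero vector with zero boundary. Its support contains a cycle, and hence at least $g-1$ coordinates other than $i$. Therefore $|\mathbb E\,x_ex_f|\le p(1-2p)^{g-1}\le p^2$.

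By Lemma 2, it suffices to rule out a $K$-approximation $M$ of $F$ with width at most $w$. If $u$ has at most $w$ nonzero coordinates, then (12) gives
$$\mathbb E\,(u^Tx)^2\ge p\|u\|^2-p^2\|u\|_1^2\ge\tfrac p2\|u\|^2 .$$
Hence $\mathbb E\,x^TMx\ge\frac p2\operatorname{tr}M\ge\frac p2\operatorname{tr}\Pi\ge pm/6$. But Lemma 1, with $\rho=\sqrt m/2$, gives
$$\mathbb E\,x^TMx\le2K\sqrt{\varepsilon m}\;\mathbb E\|x\|\le2Km\sqrt{\varepsilon p}.$$
Together these imply $p\le144K^2\varepsilon$, a contradiction. ∎

For $\varepsilon\le1/600$ we may take $K=(600\varepsilon)^{-1/2}$, so that $w=2$. On the resulting graph, no signed Laplacian on the same vertices approximates $L_{GM}$ within this factor, whatever its edges, weights, symmetric normalization or nonnegative shift. By (10), the arithmetic mean always achieves $\sqrt{3/\varepsilon}$. Its worst-case factor is therefore optimal among signed Laplacians, up to a constant.

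## 5 The geometric mean of general sparse matrices

The eigensolver of [17] applies to any two sparse positive definite matrices. In that generality Theorem 2 fails, and the correct order is the one given by polynomial approximation. The upper bound adapts the classical argument for inverses of sparse matrices [8].

**Theorem 5.** *Let $\varepsilon I\preceq A,B\preceq3I$ with $\varepsilon\le1$, and suppose $A$ and $B$ have at most $d$ nonzeros per row. Then $A\#B$ has a 2-approximation with at most $(2d)^m$ nonzeros per row, where $m=\lceil\sqrt{6/\varepsilon}\,\rceil$.*

*Proof.* For $\lambda=3\sin^2\phi$, the Fejér kernel $f(\lambda)=\big(\sin(m\phi)/(m\sin\phi)\big)^2$ is a polynomial of degree $m-1$ with $f(0)=1$. On $[\varepsilon,3]$,
$$0\le f(\lambda)\le\frac3{m^2\lambda}\le\frac\varepsilon{\lambda+\varepsilon}.$$
So $q(\lambda)=(1-f(\lambda))/\lambda$ has degree $m-2$ and satisfies $1/(\lambda+\varepsilon)\le q(\lambda)\le1/\lambda$ on that interval.

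Replace $S_t^{-1}$ by $q(S_t)$ in (1). The result lies between $H_t(A,B)$ and $H_t(A+\varepsilon I,B+\varepsilon I)\preceq2H_t(A,B)$. Its integral over $t$ is a 2-approximation of $A\#B$, and it is a polynomial of degree at most $m$ in $A$ and $B$. The union of the patterns of $A$ and $B$ contains the diagonal and has at most $2d$ entries per row, which gives the count. ∎

For the lower bound we borrow the clock construction of Feynman and Kitaev [12, 14]. It factors a dense Hadamard matrix into sparse steps, which we place along a cycle.

**Theorem 6.** *Let $h\ge0$ be an integer, let $T\ge4h$ be a positive multiple of 4, and put $n=2^hT$. There are $n\times n$ orthogonal projections $P_0,P_1$, with at most three nonzeros per row, that have the following property. If $K\ge1$ and $\varepsilon\le(100KT)^{-2}$, then every $K$-approximation of $(P_0+\varepsilon I)\#(P_1+\varepsilon I)$ has at least $n^2/(3000K^2)$ nonzeros.*

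*Proof.* First let $X$ be the cycle of length $T$, with edges indexed by $\mathbb Z_T$, and let $e_j$ be the standard basis vectors. The associated projections are
$$\hat P_c=\tfrac12\sum_{j\equiv c\ (\mathrm{mod}\ 2)}(e_j-e_{j+1})(e_j-e_{j+1})^T .$$
Their ranges meet in the span of the unit vector $u$ with $u_j=(-1)^j/\sqrt T$. Let $\hat F$ be the corresponding matrix $F$, with $\eta=\varepsilon$.

The circulant map $\beta\mapsto\sum_j\beta_j(e_j+e_{j+1})$ has singular values $2\sin(\pi k/T)\ge4k/T$ for $0\le k\le T/2$. Those with $0<k<T/2$ are double. For $k\ge1$, the left singular vectors of index at least $k$ span a subspace of codimension $2k-1$. For $k=1$ this subspace is $u^\perp$.

Any $x$ in that subspace is the image of some $\beta$ with $\|\beta\|\le T\|x\|/(4k)$. Splitting the sum into even and odd $j$, we can apply Lemma 1 with $\rho=\sqrt2\|\beta\|$. This gives
$$x^T\hat Fx\le\frac\lambda k\|x\|^2,\qquad\lambda=T\sqrt{2\varepsilon}\le\frac1{64K}. \tag{13}$$
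By the Courant–Fischer theorem, the eigenvalues of $\hat F$ in positions $2k$ and $2k+1$, in decreasing order, are at most $\lambda/k$. Hence $\|\hat F\|_F^2\le1+\pi^2\lambda^2/3\le2$.

Put $\nu=2^h$. For $j\in\mathbb Z_T$, let $V_j$ be a tensor product of $h$ factors, each equal to $I_2$ or to $\mathsf H=\frac1{\sqrt2}\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)$. Since $T/4\ge h$, we can choose them so that:

- $V_j=I$ on the first quarter of the cycle;
- $V_j=\mathsf H^{\otimes h}$ on the third quarter;
- consecutive $V_j$ differ in at most one factor.

Let $V=\bigoplus_jV_j$ and $P_c=V(\hat P_c\otimes I_\nu)V^T$. Each block row of $P_c$ consists of $I/2$ and one block $-V_jV_{j\pm1}^T/2$. Thus $P_c$ has at most three nonzeros per row. Moreover,
$$F=V(\hat F\otimes I)V^T,\qquad\Pi=V(uu^T\otimes I)V^T .$$

After rescaling, we may assume that $M$ is a $K$-approximation of $F$. By (13) and the bound on $\|\hat F\|_F$,
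$$M\succeq\Pi,\qquad\|M^{1/2}(I-\Pi)\|\le\tfrac18,\qquad\|M\|_F^2\le2K^2\nu .$$
Let $E_1,E_3$ be the coordinate projections onto the first and third quarters. Since $\Pi E_i\Pi=\Pi/4$, we can write $M^{1/2}E_i\Pi=Z+Z_i$, where
$$Z=\tfrac14M^{1/2}\Pi,\qquad Z_i=M^{1/2}(I-\Pi)E_i\Pi .$$
Here $\|Z\|_F\ge\sqrt\nu/4$, while $\|Z_i\|_F\le\frac18\|E_i\Pi\|_F=\sqrt\nu/16\le\|Z\|_F/4$. In the trace inner product,
$$\langle M,E_1\Pi E_3\rangle=\langle Z+Z_1,Z+Z_3\rangle\ge\tfrac7{16}\|Z\|_F^2\ge\tfrac7{256}\,\nu .$$
Every entry of $E_1\Pi E_3$ has absolute value at most $1/(T\sqrt\nu)$. By Cauchy–Schwarz,
$$\frac{7\nu}{256}\le\frac{\sqrt{\mathrm{nnz}(M)}\;K\sqrt{2\nu}}{T\sqrt\nu},$$
and so $\mathrm{nnz}(M)\ge(\nu T)^2/(3000K^2)$. ∎

With $T=4h$, a condition number of order $K^2\log^2n$ already forces $\Omega(n^2/K^2)$ nonzeros. Taking $K=2$ and $h=\lfloor1/(800\sqrt\varepsilon)\rfloor$, Theorems 5 and 6 give the last row of Table 1.

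The case $h=0$ comes from a signed graph, and it gives a lower bound that does not require $n$ to be large.

**Corollary 2.** *Let $K\ge1$, let $0<\varepsilon\le1$, and let $n$ be a positive multiple of 8. There is a 2-balanced signed graph on $n$ vertices, with $G^+$ and $G^-$ perfect matchings, for which every $K$-approximation of $L_{GM}$ has*
$$\Omega\Big(\frac n{K^2}\min\Big\{n,\frac1{K\sqrt\varepsilon}\Big\}\Big)$$
*nonzeros.*

*Proof.* If $1/(100K\sqrt\varepsilon)<4$, the trivial bound $\mathrm{nnz}(M)\ge n$ suffices. Otherwise let $T$ be the largest multiple of 4 not exceeding $\min\{n/2,\,1/(100K\sqrt\varepsilon)\}$. Let $X$ consist of $\lfloor n/(2T)\rfloor\ge n/(4T)$ cycles of length $T$, together with enough 4-cycles to have $n/2$ edges.

By Lemma 2, a $K$-approximation for $G^\pm(X)$ gives one of $F$. Its principal submatrix on each $T$-cycle is a $K$-approximation of the corresponding block. By Theorem 6 with $h=0$ and shift $\varepsilon/2$, each such submatrix has at least $T^2/(3000K^2)$ nonzeros. ∎

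In particular, for fixed $K$ and $\varepsilon\le n^{-2}$, a signed graph with only $n$ edges can force a constant fraction of all $n^2$ entries to be nonzero.

## 6 Open questions

Our bounds are tight when the number of vertices is unrestricted. For fixed $K$ and $n$ polynomial in $1/\varepsilon$, a gap remains between Corollary 2 and Theorem 2. For growing $K$ we determine the width, but we only place $s_\#(\varepsilon,K)$ between $K^{-6}\varepsilon^{-2}$ and $1+K^{-4}\varepsilon^{-2}$, up to constants.

Theorem 2 is an existence result, and we do not give a fast construction. Finally, the lower bounds concern the whole quadratic form. They do not exclude sparse matrices that share only a few eigenvectors with $L_{GM}$, or implicit representations such as those of [11, 17].
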